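\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{assu}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Kcv}{\widehat K_{\rm CV}}
\newcommand{\Kmin}{\widehat K_{\rm min}}
\newcommand{\Kloc}{\widehat K_{\rm loc}}
\newcommand{\one}{\mathbf{1}}

\title{Minimax Uncertainty Quantification for the Number of Change-Points under Prediction Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross-validation tends to select too many change-points. Chen, Jia, Wang and Zou bound the excess through a lower confidence bound for the true number $K_n$. Their guarantee is asymptotic, assumes that overfitted models never predict better, and does not say how tight the bound is. We give a bound that is valid at every sample size $n$, for every detection algorithm, without moment conditions. We then determine how much prediction error must be at stake before the hypothesis $K_n\le r$ can be rejected. For standard Gaussian errors and signals with at most $r+\Delta$ change-points, the minimax rate is
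\[
(r\wedge\Delta)\log\frac{en}{r\wedge\Delta}+\Delta\log\Big(1+\frac{\sqrt n}{\Delta}\Big),
\]
provided that $r\le n/4$, $r+\Delta\ge2$ and $r\wedge\Delta\le n/\log^9n$. One procedure attains it for all $r$ and $\Delta$, with no minimal spacing or jump size. For bounded signals and $\Delta\le r$, the same rate is attained under unknown error laws with only two moments. The rate can exceed its counterpart for counting nonzero means by a factor of order $\log^2n$.
\end{abstract}

\section{Introduction}

Most change-point algorithms leave the number of changes to a threshold or a penalty. \citet{zou} proposed to choose it by order-preserved cross-validation. The resulting estimate $\Kcv$ often exceeds the true number $K_n$ slightly, and \citet{pein} showed that it can err systematically. It is therefore useful to know how many of the selected changes may be superfluous.

\citet{chen} addressed this question by adapting the method of \citet{lei}. For $r=0,1,\ldots$, they test whether the fitted model with $r$ changes predicts as well as all larger fitted models, and they call the first accepted value $\Kmin$. With $U=\Kcv-\Kmin$, their main theorem states that
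\begin{equation}\label{eq:old}
\PP(\Kcv-K_n>U)\le\alpha+o(1).
\end{equation}
It requires fourth-moment conditions on the loss differences and an almost sure inequality for the detection algorithm. That inequality says that no fitted model with more than $K_n$ changes predicts better than the fitted model with $K_n$ changes. In other words, the hypothesis tested at $r=K_n$ is assumed to be true. The theorem also leaves open how far $\Kmin$ can fall below $K_n$.

Other lower confidence bounds come from multiscale tests \citep{frick,nsp,jang}. Recently, \citet{hore} obtained finite-sample bounds for exchangeable segments and proved that every distribution-free bound has a conformal representation. Finite-sample validity is thus available by several routes, and the remaining issue is tightness. The sharpest guarantees we know of concern individual changes whose energy exceeds a logarithmic threshold \citep{verzelen,jang}. \citet{davis} give such guarantees under false discovery rate control and also treat segments in which weak changes accumulate. These results do not bound the prediction error lost by keeping only the certified number of changes. Estimation theory does bound it, but by $K_n\log n$ or $K_n\log(en/K_n)$ \citep{li,gao}, even when a single change has been missed.

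The closest minimax theory is that of \citet{cv}, who found the squared distance needed to test whether a Gaussian mean vector has at most $r$ nonzero entries. A related problem, testing whether a discrete distribution is a histogram with a given number of bins, was solved up to logarithmic factors by \citet{canonne}. To our knowledge, the rate for testing $r$ against $r+\Delta$ change-points has not been determined. It turns out to differ from the rate for sparse vectors.

Our contributions are the following.
\begin{itemize}
\item Control without conditions on the algorithm: for a new choice of $\Kmin$, \eqref{eq:old} holds without the $o(1)$ term and without moment conditions.
\item Tightness under two moments: if $\Kmin$ misses $\Delta$ changes of a bounded signal, the prediction error lost is at most of order $\Delta\log(en/\Delta)$, however large $K_n$ is. The key step is a deterministic approximation inequality that preserves the number of changes exactly.
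\item Minimax rates: for Gaussian errors we prove matching upper and lower bounds in the range stated in the abstract.
\end{itemize}

Notation. Intervals consist of integers, $|I|$ is the size of $I$, and $\bar y_I$ is the average of $y$ over $I$. A family of intervals is \emph{separate} if any two members share at most one index. For a sequence $\theta$, let $K(\theta)=\#\{i:\theta_i\ne\theta_{i+1}\}$, and put
\[
A_r(y)=\min_{K(\theta)\le r}\sum_{i=1}^n\|y_i-\theta_i\|^2 .
\]
The letters $c,C$ denote positive absolute constants, and $C_\alpha$ depends only on $\alpha$. Their values may change between appearances. We read $k\log(en/k)$ as $0$ when $k=0$.

\section{Methodology}

\subsection{The problem}

We observe independent vectors in $\mathbb R^d$,
\begin{equation}\label{eq:model}
\xi_i=\mu_i+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
and write $K_n=K(\mu)$. The maximal intervals on which $\mu$ is constant are its \emph{segments}. Fix $\alpha\in(0,1)$. The estimate $\Kcv$ may be computed from any detection algorithm and any cross-validation scheme. If $U=\Kcv-\Kmin$, then
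\[
U-(\Kcv-K_n)=K_n-\Kmin .
\]
Hence $U$ covers the overestimation exactly when $\Kmin\le K_n$, and its slack is $K_n-\Kmin$. A negative $U$ indicates underestimation. Replacing $U$ by its positive part preserves coverage.

Every such bound defines tests of
\[
H_{0,r}:K_n\le r\qquad\text{against}\qquad H_{1,r}:K_n>r,
\]
which reject when $\Kmin>r$. We measure departure from $H_{0,r}$ by $A_r(\mu)$. This is the smallest excess squared prediction error that a model with $r$ changes can achieve. The aim is to reject $H_{0,r}$ at the smallest possible value of $A_r(\mu)$.

\subsection{Testing procedure}\label{sec:proc}

A \emph{block} is an interval $((j-1)h,jh]\subset(0,n]$ with $h\in\{1,2,4,\ldots\}$. A \emph{window} is the union of two adjacent blocks of equal length. There are fewer than $2n$ windows. For a window $W$ with left block $I$ of length $h$, define the differences and the energy
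\[
D_i=\xi_{i+h}-\xi_i\quad(i\in I),\qquad
\mathcal E(W)=h^{-1}\Big\|\sum_{i\in I}(\mu_{i+h}-\mu_i)\Big\|^2 .
\]
Let $\psi(x)=x/\max(1,\|x\|)$. Given $t>0$, put $\widehat b=\inf\{b>0:\sum_i\|\psi(D_i/b)\|^2\le t\}$. We reject the window if
\begin{equation}\label{eq:self}
\widehat b>0\quad\text{and}\quad\Big\|\sum_i\psi(D_i/\widehat b)\Big\|>2t .
\end{equation}
This test combines calibration by sign symmetry \citep{efron} with robust truncation \citep{catoni}. The equation for the truncation level is of the kind used by \citet{wang}.

For each power of two $m\le n$, including $m=1$, apply the test to all windows with
\[
t=t_m:=\log\frac{24n^2}{\alpha m^2}.
\]
Let $\widehat M_m$ be the largest size of a separate family of rejected windows, which a greedy scan finds. Define
\begin{equation}\label{eq:loc}
\Kloc=\max_m\,(\widehat M_m-m+1).
\end{equation}
Our basic procedure is $\Kmin=\Kloc$. Its only input besides the data is $\alpha$. Counting disjoint significant intervals is standard \citep{nsp,jang}, and the allowance of $m-1$ false rejections follows the generalized Bonferroni rule of \citet{lehmann}.

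\subsection{Refinement for Gaussian errors}\label{sec:gauss}

Suppose that $d=1$ and the errors are Gaussian with a known common variance, scaled to one. We make two modifications. First, we compute \eqref{eq:loc} from the window test
\begin{equation}\label{eq:z}
\Big|\sum_iD_i\Big|>2\sqrt{ht}.
\end{equation}
Second, we compare the best fit with $r$ changes with fits of all other sizes. For $\kappa=0,1,\ldots,\lceil8\log n\rceil$, let
\[
\mathcal D_{r,\kappa}=\max_{0\le s<n}\{A_r(\xi)-A_s(\xi)-\kappa(r+s)\},\qquad
G_\kappa(z)=\max_{0\le s<n}\{\|z\|^2-A_s(z)-\kappa s\}.
\]
Both can be computed by dynamic programming. Put $\alpha_\kappa=\alpha/\{2(\kappa+1)(\kappa+2)\}$, and let $c_\kappa$ be the $(1-\alpha_\kappa)$-quantile of $G_\kappa(z)$ for $z\sim N(0,I_n)$. The refined bound is
\begin{equation}\label{eq:ref}
\Kmin=\min\{r\ge\Kloc:\ \mathcal D_{r,\kappa}\le c_\kappa\text{ for all }\kappa\}.
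\end{equation}
The set is nonempty because it contains $n-1$.

\section{Theoretical analysis}

We begin with the procedure of Section~\ref{sec:proc}.

\begin{assu}[Symmetric differences]\label{as:sym}
If $i\ne j$ lie in the same segment, then $\xi_j-\xi_i$ and $\xi_i-\xi_j$ have the same law.
\end{assu}

This holds whenever the observations within each segment are identically distributed, as in model (1) of \citet{chen}. Their law may be skewed or heavy-tailed and may differ between segments. It also holds for symmetric errors whose laws vary arbitrarily with $i$.

\begin{thm}\label{th:main}
Suppose that Assumption~\ref{as:sym} holds, and let $\Kmin=\Kloc$ be computed from \eqref{eq:self}.

(i) For all $n$, $d$, $\mu$ and $\Kcv$, we have $\PP(\Kcv-K_n>U)\le\alpha$.

(ii) Suppose also that $\E\varepsilon_i=0$ and $\E\|\xi_i-\xi_j\|^2\le\sigma^2$ for all $i,j$, with $\sigma>0$ unknown. With probability at least $1-\alpha$, we have $\Kmin\le K_n$ and
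\begin{equation}\label{eq:tight}
A_r(\mu)\le C\sigma^2(K_n-r)\log\frac{en}{\alpha(K_n-r)}
\end{equation}
for every $r$ with $\Kmin\le r<K_n$.

(iii) In the setting of (ii), let $\underline\lambda_n$ be the shortest segment length and $\underline\gamma_n$ the smallest squared jump. If $\underline\lambda_n\underline\gamma_n>C\sigma^2\log(en/\alpha)$, then $\PP(U=\Kcv-K_n)\ge1-\alpha$.
\end{thm}

\begin{rem}\label{rem:known}
The constant $\sigma$ accounts for the range of the signal as well as for the noise. If it is known, Assumption~\ref{as:sym} can be dropped. Replace \eqref{eq:self} by
\begin{equation}\label{eq:known}
\Big\|\sum_i\psi(D_i/b_0)\Big\|>3t,\qquad b_0=3\sigma\sqrt{h/t}.
\end{equation}
All three conclusions then hold for arbitrary independent errors satisfying the moment conditions in (ii).
\end{rem}

For Gaussian errors no bound on the signal is needed, and the rate improves when the missed changes far outnumber both $r$ and $\sqrt n$. Define
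\[
\Psi_n(r,\Delta)=(r\wedge\Delta)\log\frac{en}{r\wedge\Delta}+\Delta\log\Big(1+\frac{\sqrt n}{\Delta}\Big),
\]
which is increasing in $\Delta$.

\begin{thm}\label{th:gauss}
Let $d=1$ and $\varepsilon\sim N(0,I_n)$, and define $\Kmin$ by \eqref{eq:ref}. For every $\mu$ and $\Kcv$, we have $\PP(\Kcv-K_n>U)\le\alpha$. Moreover, with probability at least $1-\alpha$,
\[
A_r(\mu)\le C_\alpha\Psi_n(r,K_n-r)\qquad\text{for every $r$ with }\Kmin\le r<K_n .
\]
\end{thm}

Thus $H_{0,r}$ is rejected with probability at least $1-\alpha$ whenever $K_n\le r+\Delta$ and $A_r(\mu)>C_\alpha\Psi_n(r,\Delta)$. The next theorem shows that this order is optimal.

\begin{thm}\label{th:lower}
There are absolute constants $c>0$ and $n_0$ with the following property. Let $d=1$, $\varepsilon\sim N(0,I_n)$ and $n\ge n_0$. Suppose that $0\le r\le n/4$, $\Delta\ge1$, $2\le r+\Delta<n$ and $r\wedge\Delta\le n/\log^9n$. Then every statistic $\widehat K$, possibly randomized, satisfies
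\[
\sup_{K(\mu)\le r}\PP_\mu(\widehat K>r)+
\sup_{\substack{K(\mu)\le r+\Delta\\ A_r(\mu)\ge c\Psi_n(r,\Delta)}}\PP_\mu(\widehat K\le r)\ \ge\ \frac34 .
\]
If in addition $r\le n/\log^9n$ and $\Delta\le r\vee n^{1/3}$, both suprema may be restricted to signals with $\max_i|\mu_i|\le1$.
\end{thm}

\begin{rem}
When $\Delta\le r\vee n^{1/3}$, the rate $\Psi_n(r,\Delta)$ has order $\Delta\log(en/\Delta)$. The last sentence of Theorem~\ref{th:lower} therefore shows that \eqref{eq:tight} is optimal in that range for fixed $\alpha$, even among procedures that are told the errors are standard Gaussian. The condition $\Delta\le r$ covers every test that could certify more than half of the changes. The excluded pair $(r,\Delta)=(0,1)$ is the single change-point problem, whose rate is $\log\log n$ \citep{gao,verzelen}.
\end{rem}

\begin{rem}
Take $r=\Delta=\lfloor n^\beta\rfloor$ with $1/2<\beta<1$. For counting nonzero means, the rate is $r/\log n$ \citep[Table~1]{cv}. For counting change-points, it is $r\log n$. The gap comes from an interaction between scales. A small shift between two long stretches costs no additional change-point if it occurs at the edge of a short bump. In the proof of Theorem~\ref{th:lower}, both hypotheses have the same number of shifts and the same expected number of bumps. They differ in how many shifts have a bump nearby, and the data cannot reveal this.
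\end{rem}

Both upper bounds use a deterministic inequality. Let $e_j$ be the largest $x$ for which there is a separate family of $j$ windows, each with energy at least $x$. Set $e_j=0$ if there is no separate family of that size. Then $e_1\ge e_2\ge\cdots$, and $e_j>0$ exactly when $j\le K_n$.

\begin{pro}\label{pr:approx}
For all $n$, $d$, $\mu$ and $r\ge0$, we have $A_r(\mu)\le C\sum_{j>r}e_j$.
\end{pro}

The same $r$ appears on both sides. This is why \eqref{eq:tight} depends only on the number of missed changes. An approximation that used a constant multiple of $r$ changes would not suffice.

\section{Discussion}

The overestimation of cross-validation can be bounded in finite samples without any condition on the detection algorithm, and the bound can be made rate-optimal in prediction error. Our guarantees concern a new choice of $U$. They do not assert that the bootstrap procedure of \citet{chen} remains valid without its condition. The numerical constants are conservative, and we have not studied empirical performance.

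Three questions remain open here. We have not determined the Gaussian rate when $r>n/4$ or $r\wedge\Delta>n/\log^9n$. For unknown error laws, we have proved optimality only in the range given at the end of Theorem~\ref{th:lower}. Finally, Theorem~\ref{th:main} holds in every dimension, but we do not claim that its dependence on the dimension through $\sigma^2$ is optimal.

\appendix

\section{General results}

The count \eqref{eq:loc} can be formed from any window tests. The following result uses only their marginal error probabilities, so it does not require independent observations.

\begin{thm}\label{th:general}
Suppose that, for each $m$, every window contained in a segment is rejected with probability at most $3e^{-t_m}$. Then $\PP(\Kloc>K_n)\le\alpha/2$.

Suppose also that, for each $m$, every window with $\mathcal E(W)>324\sigma^2t_m$ is accepted with probability at most $3e^{-t_m}$. Then, with probability at least $1-\alpha/2$, we have $\Kloc\le K_n$ and \eqref{eq:tight} holds for every $r$ with $\Kloc\le r<K_n$.
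\end{thm}

\section{Auxiliary lemmas}

The first lemma is the Bernstein form of Theorem~3.4 of \citet{pinelis}.

\begin{lemma}\label{le:bern}
Let $X_i$ be independent centered vectors in $\mathbb R^d$ with $\|X_i\|\le a$ and $\sum_i\E\|X_i\|^2\le v$. For $x>0$,
\[
\PP\Big(\Big\|\sum_iX_i\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2v+2ax/3}\Big).
\]
\end{lemma}

\begin{lemma}\label{le:local}
Let $D_1,\ldots,D_h$ be independent random vectors, and let $t>0$.

(i) If each $D_i$ is symmetric, \eqref{eq:self} holds with probability at most $2e^{-t}$.

(ii) If $\E D_i=0$ and $\E\|D_i\|^2\le\sigma^2$ for all $i$, \eqref{eq:known} holds with probability at most $2e^{-t}$.

(iii) If $\E\|D_i\|^2\le\sigma^2$ for all $i$ and $h^{-1}\|\sum_i\E D_i\|^2>324\sigma^2t$, then \eqref{eq:self} and \eqref{eq:known} both hold with probability at least $1-3e^{-t}$.
\end{lemma}

\begin{proof}
If $\widehat b>0$, continuity gives
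\begin{equation}\label{eq:budget}
\sum_i\|\psi(D_i/\widehat b)\|^2\le t .
\end{equation}
For (i), multiply the $D_i$ by independent random signs. This changes neither their joint law nor $\widehat b$. Since $\psi$ is odd, we may condition on the $D_i$ and apply Lemma~\ref{le:bern} to the signs, with $a=1$, $v=t$ and $x=2t$.

For (ii) and (iii), put $V_i=\psi(D_i/b_0)$. Then $\sum_i\E\|V_i\|^2\le h\sigma^2/b_0^2=t/9$. The inequality $\|\psi(x)-x\|\le\|x\|^2/4$ gives $\|\sum_i\E(V_i-D_i/b_0)\|\le t/36$. By Lemma~\ref{le:bern} with $a=2$, $v=t/9$ and $x=2t$,
\begin{equation}\label{eq:dev}
\Big\|\sum_iV_i-b_0^{-1}\sum_i\E D_i\Big\|\le3t
\end{equation}
with probability at least $1-2e^{-t}$. This proves (ii).

In (iii) we have $b_0^{-1}\|\sum_i\E D_i\|>6t$, so \eqref{eq:dev} implies $\|\sum_iV_i\|>3t$, which is \eqref{eq:known}. More than $3t$ of the $D_i$ are then nonzero, and hence $\widehat b>0$. Since $9^y\le1+8y$ on $[0,1]$,
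\[
\PP\Big(\sum_i\|V_i\|^2>t\Big)\le9^{-t}e^{8t/9}\le e^{-t}.
\]
Outside this event, $\widehat b\le b_0$. By \eqref{eq:budget}, at most $t$ indices satisfy $\|D_i\|>\widehat b$. At those indices, $\widehat b\,\psi(D_i/\widehat b)$ and $b_0V_i$ have the same direction and lengths at most $b_0$. At all other indices they are equal. Therefore
\[
\widehat b\,\Big\|\sum_i\psi(D_i/\widehat b)\Big\|\ge b_0\Big(\Big\|\sum_iV_i\Big\|-t\Big)>2tb_0\ge2t\widehat b .\qedhere
\]
\end{proof}

For an interval $G$, define
\[
\omega(G)=\min_{z\in\mathbb R^d}\ \max_{I\subset G}\ |I|^{-1/2}\Big\|\sum_{i\in I}(\mu_i-z)\Big\|,
\]
where $I$ ranges over nonempty intervals, and let $z_G$ be a minimizer. This is the multiresolution distance to a constant used by \citet{nsp}, here applied to the signal. It cannot increase when $G$ is replaced by a subinterval.

\begin{lemma}\label{le:chain}
If every window contained in $G$ has energy at most $x$, then $\omega(G)\le36\sqrt x$.
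\end{lemma}

\begin{proof}
Two adjacent blocks of length $h$ in $G$ have averages at distance at most $\sqrt{x/h}$. Let $H$ be the largest length of a block in $G$. There are at most two such blocks, and if there are two they are adjacent. Let $z$ be the average of $\mu$ over one of them.

Consider a block $I\subset G$ of length $h<H$. Either $I$ or an adjacent block of length $h$ is half of a block $I'\subset G$ of length $2h$. Hence $\|\bar\mu_I-\bar\mu_{I'}\|\le\frac32\sqrt{x/h}$. Iterating, and writing $\rho=(1-2^{-1/2})^{-1}$, we obtain $\|\bar\mu_I-z\|\le\frac32\rho\sqrt{x/|I|}$ for every block $I\subset G$.

An arbitrary interval $I\subset G$ is a disjoint union of blocks, with at most two of each length. Consequently,
\[
\Big\|\sum_{i\in I}(\mu_i-z)\Big\|\le3\rho\sqrt x\sum_{l:\,1\le2^l\le|I|}2^{l/2}\le3\rho^2\sqrt{x|I|}\le36\sqrt{x|I|}.\qedhere
\]
\end{proof}

For a partition $\mathcal P$ of $(0,n]$ into intervals, called cells, let $|\mathcal P|$ be the number of cells, and put
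\[
\omega(\mathcal P)=\max_{G\in\mathcal P}\omega(G),\qquad
\mathcal R(\mathcal P)=\sum_{G\in\mathcal P}\sum_{i\in G}\|\mu_i-\bar\mu_G\|^2 .
\]

\begin{lemma}\label{le:merge}
Let $\mathcal P$ and $\mathcal Q$ be two such partitions, and let $|\mathcal Q|\le k\le|\mathcal P|$. There is a coarsening $\mathcal P'$ of $\mathcal P$ with exactly $k$ cells such that
\[
\omega(\mathcal P')\le\sqrt3\,\{2\omega(\mathcal P)+\omega(\mathcal Q)\},\qquad
\mathcal R(\mathcal P')-\mathcal R(\mathcal P)\le2(|\mathcal P|-k)\,\omega(\mathcal P')^2 .
\]
\end{lemma}

\begin{proof}
Label each cell $S=(a,b]\in\mathcal P$ by the cell of $\mathcal Q$ that contains its median $a+\lceil|S|/2\rceil$. Cells with the same label are consecutive. Merging them leaves at most $|\mathcal Q|$ cells.

Let $G$ be a union of two or more cells with label $R$. For each constituent $S$, the interval $R$ contains the median of $S$ and that of a neighbor. Thus $|S\cap R|\ge|S|/2$. Comparing both $z_S$ and $z_R$ with the average over $S\cap R$ gives
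\[
\|z_S-z_R\|\le\{\omega(S)+\omega(R)\}\,|S\cap R|^{-1/2}.
\]
An interval $I\subset S\setminus R$ has $|I|\le|S\cap R|$, so
\[
\Big\|\sum_{i\in I}(\mu_i-z_R)\Big\|\le\omega(S)|I|^{1/2}+|I|\,\|z_S-z_R\|\le\{2\omega(\mathcal P)+\omega(\mathcal Q)\}|I|^{1/2}.
\]
The final bound also holds for $I\subset R$. Every interval in $G$ splits into at most three intervals of these two types, because only the first and last constituents can extend outside $R$. The Cauchy--Schwarz inequality gives the required bound on $\omega(G)$. Unmerged cells satisfy it as well. Now restore boundaries of $\mathcal P$ until there are exactly $k$ cells. This does not increase $\omega$, and it defines $\mathcal P'$.

A cell $G\in\mathcal P'$ made of $j\ge2$ cells of $\mathcal P$ increases $\mathcal R$ by
\[
\sum_{S\subset G}|S|\,\|\bar\mu_S-\bar\mu_G\|^2\le\sum_{S\subset G}|S|\,\|\bar\mu_S-z_G\|^2\le j\,\omega(G)^2\le2(j-1)\,\omega(G)^2 .
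\]
The numbers $j-1$ sum to $|\mathcal P|-k$.
\end{proof}

For $w>0$, call an interval $I$ a \emph{$w$-witness} if $\sum_{i\in I}\|\mu_i-\bar\mu_I\|^2\ge w$. A jump of size $b$ with $g$ constant values on each side gives a $(gb^2/2)$-witness.

\begin{lemma}\label{le:witness}
If $\mu$ has a separate family of $r+m$ $w$-witnesses, then $A_r(\mu)\ge mw/2$.
\end{lemma}

\begin{proof}
Each pair $\{i,i+1\}$ lies in at most one member of the family. Hence a sequence with at most $r$ changes is constant on at least $m$ members, and it has squared error at least $w$ on each. Every index belongs to at most two members.
\end{proof}

The last lemma uses the duality between polynomial approximation and moment matching \citep{lepski,cai}. The passage from $X_i$ to $Z_i$ is a device of \citet{wu}.

\begin{lemma}\label{le:moment}
Let $q\ge1$ be an integer and $B=100q^2$. There are random variables $X_0,X_1\in[0,B]$ and $Z_0,Z_1\in[0,1+B]$ such that $\E X_0^j=\E X_1^j$ and $\E Z_0^j=\E Z_1^j$ for $1\le j\le q$, $\E Z_0=\E Z_1=1$, and
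\[
\PP(X_0=0)\ge0.99,\quad\PP(X_1=1)\ge0.99,\quad\PP(Z_0=1)\ge0.99,\quad\PP(Z_1=0)\ge0.495 .
\]
\end{lemma}

\begin{proof}
Markov's polynomial inequality states that $\sup_{[0,B]}|p'|\le(2q^2/B)\sup_{[0,B]}|p|$ for polynomials of degree at most $q$. The functional $p\mapsto p(1)-p(0)$ therefore has norm at most $1/50$ on these polynomials. By the Hahn--Banach and Riesz theorems, it is represented by a signed measure $\nu$ on $[0,B]$ of total variation at most $1/50$. Taking $p=1$ shows that $\nu_+$ and $\nu_-$ have the same mass $\epsilon\le1/100$. Let $X_0\sim(\delta_0+\nu_+)/(1+\epsilon)$ and $X_1\sim(\delta_1+\nu_-)/(1+\epsilon)$.

Given $X_i$, let $Z_i=1+X_i$ with probability $1/(1+X_i)$, and let $Z_i=0$ otherwise. Then $\E Z_i^j=\E(1+X_i)^{j-1}$ for $j\ge1$, and all the claims follow.
\end{proof}

\section{Proof of Theorem~\ref{th:general}}

Call a window \emph{wrong} for $m$ if it lies in a segment and is rejected. For the second assertion, also call it wrong if its energy exceeds $324\sigma^2t_m$ and it is accepted. These cases concern different windows. By Markov's inequality, at least $m$ windows are wrong for $m$ with probability at most
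\[
\frac{2n\cdot3e^{-t_m}}{m}=\frac{\alpha m}{4n}.
\]
These probabilities sum to at most $\alpha/2$. We work on the event that, for every $m$, at most $m-1$ windows are wrong.

A separate family has at most $K_n$ members that do not lie in a segment. Therefore $\widehat M_m\le K_n+m-1$ for all $m$, and $\Kloc\le K_n$.

For the second assertion, let $\Kloc\le r<K_n$ and $\Delta=K_n-r$. If $e_{r+2m-1}>324\sigma^2t_m$ for some $m$, then $\widehat M_m\ge r+m$, which contradicts $\Kloc\le r$. Given $1\le j\le\Delta$, take the largest power of two $m$ with $2m-1\le j$. Then $j/4<m\le n$, and
\[
e_{r+j}\le324\sigma^2t_m\le648\sigma^2\log\frac{20n}{\alpha j}.
\]
Sum over $j$, use $\Delta!\ge(\Delta/e)^\Delta$, and apply Proposition~\ref{pr:approx}. This gives \eqref{eq:tight}.\qed

\section{Proof of Theorem~\ref{th:main}}

The differences within a window use disjoint pairs of observations, so they are independent. Under Assumption~\ref{as:sym}, they are symmetric when the window lies in a segment. Parts (i) and (iii) of Lemma~\ref{le:local} verify the two hypotheses of Theorem~\ref{th:general}, which proves (i) and (ii).

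For (iii), we may assume $K_n\ge1$. Take $\lceil\underline\lambda_n/2\rceil$ indices on each side of each change-point. These $K_n$ intervals form a separate family of $(\underline\lambda_n\underline\gamma_n/4)$-witnesses. Lemma~\ref{le:witness} gives $A_{K_n-1}(\mu)\ge\underline\lambda_n\underline\gamma_n/8$. If the constant in (iii) is large enough, this violates \eqref{eq:tight} at $r=K_n-1$. Hence $\Kmin=K_n$ on the event in (ii).

Remark~\ref{rem:known} follows in the same way, with Lemma~\ref{le:local}(ii) in place of Lemma~\ref{le:local}(i).\qed

\section{Proof of Theorem~\ref{th:gauss}}

The sum in \eqref{eq:z} is Gaussian, with variance $2h$ and mean of absolute value $\sqrt{h\mathcal E(W)}$. It deviates from its mean by more than $2\sqrt{ht}$ with probability at most $2e^{-t}$. Thus Theorem~\ref{th:general} applies with $\sigma=1$.

\emph{Coverage.} Let $F_\kappa(y)=\min_\theta\{\|y-\theta\|^2+\kappa K(\theta)\}$. Then $\mathcal D_{r,\kappa}=A_r(\xi)-F_\kappa(\xi)-\kappa r$ and $G_\kappa(\varepsilon)=\|\varepsilon\|^2-F_\kappa(\varepsilon)$. Since $K(\theta\pm\mu)\le K(\theta)+K_n$, we have $|F_\kappa(\xi)-F_\kappa(\varepsilon)|\le\kappa K_n$. Therefore
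\begin{equation}\label{eq:sandwich}
\big|\mathcal D_{r,\kappa}+\kappa r-\{A_r(\xi)-\|\varepsilon\|^2\}-G_\kappa(\varepsilon)\big|\le\kappa K_n .
\end{equation}
As $A_{K_n}(\xi)\le\|\varepsilon\|^2$, this gives $\mathcal D_{K_n,\kappa}\le G_\kappa(\varepsilon)$. Hence
\[
\PP(\Kmin>K_n)\le\PP(\Kloc>K_n)+\sum_\kappa\alpha_\kappa\le\alpha .
\]

\emph{The variance of $G_\kappa$.} For $T\subset\{1,\ldots,n-1\}$, let $P_T$ project onto the sequences whose changes lie in $T$. Then $G_\kappa(z)=\max_T\{\|P_Tz\|^2-\kappa|T|\}$. This function is locally Lipschitz, with gradient $2P_{\widehat T}z$ almost everywhere, where $\widehat T$ is a maximizer. Since $G_\kappa\ge0$, we have $\kappa|\widehat T|\le\|P_{\widehat T}z\|^2$, and so $\|P_{\widehat T}z\|^2\le2G_{\kappa/2}(z)$. We now use the Gaussian Poincar\'e inequality $\operatorname{var}f(\varepsilon)\le\E\|\nabla f(\varepsilon)\|^2$, Jensen's inequality, and $\E e^{\chi_j^2/4}=2^{j/2}$. They give
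\begin{align*}
\operatorname{var}G_\kappa(\varepsilon)\le8\,\E G_{\kappa/2}(\varepsilon)
&\le32\log\sum_T2^{(|T|+1)/2}e^{-\kappa|T|/8}\\
&=32\log\big\{\sqrt2\,(1+\sqrt2e^{-\kappa/8})^{n-1}\big\}\le12+46ne^{-\kappa/8}.
\end{align*}

We may assume $K_n\ge1$. Put $L=K_n\log(1+\sqrt n/K_n)$, so that $L\ge\log2$. Fix $\kappa=0$ if $K_n\ge\sqrt n$, and $\kappa=\lceil16\log(\sqrt n/K_n)\rceil$ otherwise. In both cases,
\[
\kappa K_n+(\kappa+1)\sqrt{\operatorname{var}G_\kappa(\varepsilon)}\le CL .
\]
Apply Chebyshev's inequality once to bound $c_\kappa$ from above and once to bound $G_\kappa(\varepsilon)$ from below. With probability at least $1-\alpha/4$,
\begin{equation}\label{eq:fluct}
c_\kappa-G_\kappa(\varepsilon)+2\kappa K_n\le C_\alpha L .
\end{equation}

\emph{The residual sum of squares.} Let $P'_T$ project onto the span of $\mu$ and the range of $P_T$. Its rank is at most $|T|+2$. If the changes of $\theta$ lie in $T$, then
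\[
\|\xi-\theta\|^2-\|\varepsilon\|^2=\|\mu-\theta\|^2+2\langle P'_T\varepsilon,\mu-\theta\rangle\ge\tfrac12\|\mu-\theta\|^2-2\|P'_T\varepsilon\|^2 .
\]
Put $y_r=12r\log(en/r)+4\log(16/\alpha)$. The probability that $\|P'_T\varepsilon\|^2>y_{|T|}$ for some $T$ is at most
\[
\sum_r\binom{n-1}{r}2^{r/2+1}e^{-y_r/4}\le\frac\alpha8\sum_{r\ge0}(\sqrt2/e^2)^r\le\frac\alpha4 .
\]
Outside this event, for all $r$,
\begin{equation}\label{eq:rss}
A_r(\xi)-\|\varepsilon\|^2\ge\tfrac12A_r(\mu)-2y_r .
\end{equation}

\emph{Conclusion.} With probability at least $1-\alpha$, the second conclusion of Theorem~\ref{th:general} holds together with \eqref{eq:fluct} and \eqref{eq:rss}. Let $\Kmin\le r<K_n$ and $\Delta=K_n-r$. If $\Delta\le r$, then \eqref{eq:tight} gives the result.

Suppose that $\Delta>r$. Since $\mathcal D_{r,\kappa}$ is nonincreasing in $r$, we have $\mathcal D_{r,\kappa}\le c_\kappa$. Combining \eqref{eq:sandwich}--\eqref{eq:rss} yields $A_r(\mu)\le C_\alpha\{r\log(en/r)+L\}$. Finally, $\Delta\le K_n<2\Delta$ implies $L\le2\Delta\log(1+\sqrt n/\Delta)$.\qed

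\section{Proof of Theorem~\ref{th:lower}}

We construct a null prior and an alternative prior on $\mu$. Suppose that they put masses $\epsilon_0$ and $\epsilon_1$ outside the two classes in the theorem, and that the resulting laws of $\xi$ are at total variation distance $\epsilon_2$. Then the sum of the two suprema is at least $1-\epsilon_0-\epsilon_1-\epsilon_2$. Throughout, $n$ is large, and all limits are uniform in $r$ and $\Delta$.

\emph{Step 1: padding.} Let $n'=\lfloor n/2\rfloor$. On the first $n-n'$ coordinates, both priors use a fixed sequence with a prescribed number $p\le r$ of changes. It consists of $p$ runs that alternate between zero and a positive value and end with the positive value, followed by zeros. If $r\le n/\log^9n$, use runs of length $2\lceil\log n\rceil$ and the value $1/2$. Otherwise, use runs of length one and the value $n$. In either case the sequence fits, and it has a separate family of $p$ witnesses with $w=(\log n)/8$.

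The constructions below occupy the last $n'$ coordinates, which we renumber from one. They start at the value zero, so no change is added at the junction.

\emph{Step 2: isolated bumps.} This step is the usual sparse-mixture argument \citep{baraud}. Let $m=\lceil\Delta/8\rceil$. Take $p=r$ if $\Delta\ge2$, and $p=r-1$ if $\Delta=1$. In both cases,
\[
r+m\le p+2m\le r+\Delta .
\]
For a width $u$, put $\ell=\lfloor n/(5mu)\rfloor$. Divide the sites $((2l-1)u,2lu]$, $1\le l\le m\ell$, into $m$ groups of size $\ell$. Under the null, the last $n'$ coordinates are zero. Under the alternative, choose one site uniformly from each group and give it the value $\pm a/\sqrt u$, with all choices and signs independent. The alternative has $p+2m$ changes, and the chi-square divergence satisfies
\[
1+\chi^2=\Big\{1+\frac{\cosh(a^2)-1}{\ell}\Big\}^m .
\]

First take $u=1$ and $a^2=\log\{1+\sqrt n/(10m)\}$. Then $\ell\ge n/(10m)$ and
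\[
\cosh(a^2)-1\le\tfrac12(e^{a^2}-1)^2=\frac{n}{200m^2}.
\]
Hence $\chi^2\le e^{1/20}-1$, and the total variation distance is below $1/8$. Each bump supplies two $(a^2/2)$-witnesses. Together with the padding, Lemma~\ref{le:witness} gives
\begin{equation}\label{eq:low1}
A_r(\mu)\ge cma^2\ge c\Delta\log(1+\sqrt n/\Delta).
\end{equation}

If $\Delta\le n^{1/3}$, we may instead take $g=\lfloor(\log n)/2\rfloor$, $u=2g$ and $a^2=g/2$. The bumps then have height $1/2$, and $me^{a^2}/\ell\le Cn^{-1/12}\log n\to0$. Each bump supplies two $(g/8)$-witnesses, so
\begin{equation}\label{eq:low2}
A_r(\mu)\ge c\Delta\log n .
\end{equation}

\emph{Step 3: shifts attached to bumps.} Let $k=r\wedge\Delta$, and suppose that $n^{1/3}<k\le n/\log^9n$. We choose new parameters:
\[
J=\lfloor k/3\rfloor,\quad h=\Big\lfloor\frac{n'}{2J}\Big\rfloor,\quad g=\Big\lfloor\frac{\log h}{10}\Big\rfloor,\quad\ell=\lfloor\sqrt h\rfloor,\quad\eta=\sqrt{g/h}.
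\]
Apply Lemma~\ref{le:moment} with $q=\lceil\log n\rceil$. Since $h\ge n/(2k)\ge\frac12\log^9n$, we have $(1+B)^2\le Ch^{4/9}$. Also $e^{g/2}\le h^{1/20}$ and $4/9+1/20<1/2$. Thus, for large $n$,
\begin{equation}\label{eq:par}
(1+B)^2e^{g/2}\le\ell,\qquad4\ell gB^2\eta^2\le1,\qquad(4\ell+1)g\le h,\qquad B\eta\le\tfrac12 .
\end{equation}

We use $J$ consecutive cells of length $2h$. Within a cell, indexed by $(0,2h]$, define the sites
\[
I_l=(h+(4l-2)g,\ h+4lg],\qquad1\le l\le\ell .
\]
For nonempty $S\subset\{1,\ldots,\ell\}$, let $b_S=h+(4\min S-2)g$ be the left endpoint of the first selected site. Put $b_\emptyset=h$. For $X\in[0,B]$, define
\[
f_{S,X}=\eta\one_{(h,2h]}+\tfrac12\sum_{l\in S}\one_{I_l}+Xv_S,\qquad v_S=-\eta\one_{(h,b_S]} .
\]
When $X=1$ and $S\ne\emptyset$, the last term moves the shift from $h$ to the edge of the first bump. We use $f_{S,X}$ in odd cells and $\eta-f_{S,X}$ in even cells, and we keep the signal constant after the last cell. There are then no changes between cells. By \eqref{eq:par}, all values lie in $[-1,1]$.

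The cells are drawn independently. In each, we first draw $X$ and an intensity $Z$. We then include each site in $S$ independently with probability $Z/\ell$, which is at most one by \eqref{eq:par}. The two priors are as follows.
\begin{itemize}
\item Null: $X$ has the law of $X_1$, and $Z$ independently has the law of $Z_0$.
\item Alternative: $X$ has the law of $X_0$. Given $X=0$, the intensity $Z$ has the law of $Z_1$. Given any other value of $X$, it has the law of $Z_0$.
\end{itemize}

\emph{Step 4: the priors of Step 3 are separated.} Under both priors, $\E|S|=1$ and $\E|S|^2\le\E Z+\E Z^2\le2+B$. A cell has at most $2|S|+1$ changes, and at most $2|S|$ if $X=1$ and $S\ne\emptyset$. Under the null, its expected number of changes is therefore at most
\[
2+\PP(S=\emptyset)+\PP(X\ne1)\le2+(e^{-1}+0.01)+0.01<2.39 .
\]
Under the alternative, this expectation is at most $3$.

Each bump edge has a jump of size at least $1/2$, with $g$ constant values on each side. If $S=\emptyset$, the whole cell is a $(g/2)$-witness. Thus each cell has $2|S|+\one\{S=\emptyset\}$ disjoint $(g/8)$-witnesses. Under the alternative, the expectation of this number is at least $2+0.99\cdot0.495>2.49$.

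All these counts have variance at most $CB$, and $B/J\to0$. By Chebyshev's inequality, with probability tending to one, the null has at most $2.42J$ changes in the cells. Likewise, the alternative has at most $3.1J$ changes and at least $2.46J$ witnesses there.

Choose the padding $p=r-\lfloor2.42J\rfloor$, which is nonnegative because $3J\le r$. With probability tending to one, the null satisfies $K(\mu)\le r$. With probability tending to one, the alternative satisfies $K(\mu)\le r+J\le r+\Delta$ and, by Lemma~\ref{le:witness},
\begin{equation}\label{eq:low3}
A_r(\mu)\ge0.04J\cdot g/16\ge ck\log(en/k).
\end{equation}

\emph{Step 5: the priors of Step 3 are indistinguishable.} It suffices to treat an odd cell, since even cells are obtained by reflecting the values. Introduce an intermediate prior in which $X$ and $Z$ are independent, with the laws of $X_0$ and $Z_0$.

We first compare it with the null prior. Under both, $S$ has the same law and is independent of $X$, so we may condition on $S$. Take $N(f_{S,0},I)$ as the reference measure. The likelihood ratios for $X=x$ and $X=x'$ have inner product $\exp(xx'\|v_S\|^2)$ in $L^2$. The squared $L^2$ distance between the two mixture likelihood ratios is therefore
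\[
\sum_{j>q}(\E X_0^j-\E X_1^j)^2\frac{\|v_S\|^{2j}}{j!}\le\sum_{j>q}\frac{(4\ell gB^2\eta^2)^j}{j!}\le\frac1{q!}.
\]

Next we compare the intermediate and alternative priors. They differ only on the event $X=0$. On that event, take $N(\eta\one_{(h,2h]},I)$ as the reference measure. The likelihood ratio given $Z=z$ is
\[
\prod_{l=1}^\ell\Big\{1+\frac z\ell(\Lambda_l-1)\Big\},
\]
where $\Lambda_l$ is the likelihood ratio for a bump on $I_l$. Under the reference measure, the $\Lambda_l$ are independent, with mean one and variance $v=e^{g/2}-1$. The inner product for intensities $z$ and $z'$ is $(1+zz'v/\ell^2)^\ell$. The squared $L^2$ distance between the mixtures is thus
\[
\sum_{j>q}(\E Z_0^j-\E Z_1^j)^2\binom\ell j\Big(\frac v{\ell^2}\Big)^j\le\sum_{j>q}\frac{\{(1+B)^2v/\ell\}^j}{j!}\le\frac1{q!}.
\]
Both estimates use \eqref{eq:par}. Total variation is at most half the $L^2$ distance. The null and alternative laws of one cell are therefore within $(q!)^{-1/2}$ of each other. For the whole sample the distance is at most $n(q!)^{-1/2}$, which tends to zero.

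\emph{Step 6: conclusion.} If $k\le n^{1/3}$, the first term of $\Psi_n(r,\Delta)$ is at most a constant times the second, because $x\mapsto x\log(1+\sqrt n/x)$ is increasing. Then \eqref{eq:low1} suffices. If $k>n^{1/3}$, use the construction corresponding to the larger of \eqref{eq:low1} and \eqref{eq:low3}.

For the assertion about bounded signals, use the bounded padding. Apply \eqref{eq:low2} when $\Delta\le n^{1/3}$, and \eqref{eq:low3} when $n^{1/3}<\Delta\le r$. In both cases the separation is at least $c\Delta\log(en/\Delta)$, and hence at least a constant times $\Psi_n(r,\Delta)$.\qed

\section{Proof of Proposition~\ref{pr:approx}}

We may assume $r<K_n$. For $x>0$, let $M(x)$ be the largest size of a separate family of windows with energy greater than $x$. Then $M(x)\ge j$ exactly when $e_j>x$.

There is a partition $\mathcal Q(x)$ with at most $M(x)+1$ cells, none of which contains a window of energy greater than $x$. To construct it, choose such a window with the smallest right endpoint $b$. Cut between $b-1$ and $b$, discard all windows containing both indices, and repeat. Every remaining window starts at $b$ or later, so the chosen windows are separate and there are at most $M(x)$ cuts. Lemma~\ref{le:chain} gives $\omega(\mathcal Q(x))\le36\sqrt x$.

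For $l\in\mathbb Z$, put $x_l=64^l$ and $k_l=\max\{r,M(x_l)\}$. The sequence $k_l$ is nonincreasing. It equals $K_n$ for all sufficiently small $l$, and $r$ for all sufficiently large $l$. We construct successively coarser partitions $\mathcal P_l$ with
\[
|\mathcal P_l|=k_l+1,\qquad\omega(\mathcal P_l)\le120\sqrt{x_l}.
\]
Start at an index with $k_l=K_n$, using the partition into segments. For this partition, $\omega=\mathcal R=0$. Given $\mathcal P_{l-1}$, apply Lemma~\ref{le:merge} with $\mathcal Q=\mathcal Q(x_l)$ and $k=k_l+1$. The resulting partition satisfies
\[
\omega(\mathcal P_l)\le\sqrt3\,(30+36)\sqrt{x_l}\le120\sqrt{x_l},
\]
and
\[
\mathcal R(\mathcal P_l)-\mathcal R(\mathcal P_{l-1})\le2\cdot120^2\,(k_{l-1}-k_l)\,x_l .
\]
If $k_l<j\le k_{l-1}$, then $r<j\le M(x_{l-1})$, and so $x_l<64e_j$. Summing over $l$ until $k_l=r$, we obtain a partition with $r+1$ cells and
\[
A_r(\mu)\le\mathcal R(\mathcal P_l)\le128\cdot120^2\sum_{j>r}e_j .
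\]
This completes the proof.\qed

\end{document}
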